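\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rand}{\mathsf{RandMatrix}}
\newcommand{\COMP}{\mathsf{COMP}}

\title{Group Testing with Runlength Constraints:\\ A Short Analysis of the Random Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Milenkovic, Pattabiraman and Ribeiro gave a random construction of test matrices with $n$ columns in which the $1$'s of each column are separated by at least $d$ $0$'s. Their main theorem says that, with $O((d+k)k\log(n/k))$ rows, the matrix is $k$-disjunct with probability $1-O(1/n)$. We prove this theorem, for the same construction, from one observation: every $1$ is placed uniformly at random among many available rows. The proof applies whenever $n-k=\Omega(\log n)$, and we show that the statement fails for fixed $d$ when $n-k=o(\log n)$. The same observation gives their average-case bound for $k=O(n^c)$, $c<1$. For $d\le n$ and $k\le n/2$, it also saves a factor of $\log(2+d/k)$ in both bounds.
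\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing, which goes back to Dorfman~\cite{Dor43}, locates $k$ defective items among $n$ by asking whether selected pools contain a defective. In Non-Adaptive Group Testing (NAGT) all pools are chosen in advance and form the rows of a binary matrix. The standard designs are the disjunct matrices of Kautz and Singleton~\cite{KS64}, for which $O(k^2\log(n/k))$ rows suffice.

In topological DNA-based storage~\cite{Tab20}, a column of the matrix records the sites at which a strand is nicked, and nicks that lie close together impair the readout. This led Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} to require at least $d$ $0$'s between the $1$'s of a column. Spacing out the rows of an unconstrained design multiplies the number of tests by about $d+1$. Their main theorem~\cite[Theorem~2]{AMPR20} states that a sequential procedure, $\Rand$, does much better. With column weight $k\log(n/k)$ and $\Theta((d+k)k\log(n/k))$ rows, its output is $k$-disjunct with probability $1-O(1/n)$.

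We give a short proof of this theorem. It consists of Lemma~\ref{lem:cover}, proved in four sentences, and the union bound in Theorem~\ref{thm:main}.

\subsection{Problem Setting and Basic Definitions}

Throughout, $1\le k<n$ and $d\ge0$ are integers. We identify column $j$ of a binary $t\times n$ matrix $M$ with its support $\cC_j\subseteq[t]$, and write $\cC_\cS=\bigcup_{j\in\cS}\cC_j$. If $\cS$ is the set of defectives, then $\cC_\cS$ is the set of positive tests. We say that $\cS$ \emph{covers} $j$ if $\cC_j\subseteq\cC_\cS$. The matrix is \emph{$d$-runlength constrained} if distinct elements of the same column always differ by more than $d$.

The $\COMP$ decoder~\cite{CCJS11} returns the items all of whose tests are positive. It errs exactly when the set of defectives covers some other item.

\subsubsection{The zero-error setting}
Here one matrix has to work for all sets of at most $k$ defectives, which the following property guarantees.

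\begin{defn}[$k$-disjunct matrices]
A matrix is \emph{$k$-disjunct} if no set $\cS\subseteq[n]$ of size $k$ (equivalently, of size at most $k$) covers an item $j\notin\cS$.
\end{defn}

\subsubsection{Average-case setting}
Here the matrix may be random, provided that each realization obeys the runlength constraint. The defectives form an independent, uniformly random $k$-set. A deterministic decoder sees the matrix and the test outcomes, and its error probability must tend to $0$ as $n$ grows.

\subsection{Related Work}\label{sec:related}

The proof in~\cite{AMPR20} fixes one column and asks, for each of its $1$'s in turn, whether $k$ random columns cover it. The answers make those $k$ columns dependent. Conditional inclusion probabilities must then be estimated through telescoping sums and a case analysis. This is carried out for the first two $1$'s, and the rest are treated by analogy. We know of no other proof of the theorem about $\Rand$.

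Della Fiore, Dalai and Vaccaro~\cite{DDV22} obtained simpler proofs that the matrices \emph{exist}, with better constants, by changing the distribution. Their main argument samples columns uniformly from the constrained vectors of a given weight. It counts these vectors by a bijection, bounds a ratio of binomial coefficients, and applies the Lov\'asz Local Lemma or a union bound. They also sketch a second argument~\cite[Theorem~II.13]{DDV22}, adapted from Cheng, Du and Lin~\cite{CDL09}, which replaces each symbol of a random $q$-ary code by a unit vector followed by $d$ $0$'s. Dalai, Della Fiore, Rescigno and Vaccaro~\cite{DDRV25} later combined the first distribution with pairwise intersection bounds and Moser--Tardos resampling to get an efficient Las Vegas construction.

Our proof fixes the covering columns and leaves the covered column random. This order of conditioning is not new: it is used in~\cite[Theorem~II.7]{DDV22} and is standard for unconstrained designs (e.g.,~\cite{EGH07}). What we add is that, in this order, the runlength constraint needs no treatment of its own. It only shortens the list from which the next $1$ is drawn, so the distribution of a column never has to be computed or replaced by a more convenient one.

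\subsection{Our Contributions}

\begin{itemize}
\item \emph{A short proof of the main theorem:} We prove \cite[Theorem~2]{AMPR20} for the original procedure and column weight, with failure probability at most $1/n$, whenever $n-k=\Omega(\log n)$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:edge}). No range of $k$ is given in~\cite{AMPR20}, but one is needed: the statement is false for fixed $d$ when $n-k=o(\log n)$. The resulting existence bound holds for all $k<n$.

\item \emph{Consequences of the same lemma:} We recover the average-case bound $O((d+k)\log(n/k))$ for $k=O(n^c)$, $c<1$. For $d\le n$ and $k\le n/2$, lighter columns save a factor of $\log(2+d/k)$ in both bounds. In that range, the better of $\Rand$ and individual testing is order-optimal in the average case if $k=O(n^c)$, and among disjunct matrices if $d\ge k^{1+\epsilon}$ for a fixed $\epsilon>0$.
\end{itemize}

The proof dispenses with the inclusion probabilities of~\cite{AMPR20}, and with the enumeration, the binomial ratio and the auxiliary code of~\cite{DDV22}. For existence alone, the padded $q$-ary code can be analyzed about as briefly, and we claim no saving in length over it. That argument depends on a block structure shared by all columns and does not prove the theorem about $\Rand$. We do not optimize constants, and we do not treat the quantitative testing results of~\cite{AMPR20}.

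\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$, and take logarithms to base $2$. We use the standard estimates $(n/k)^k\le\binom nk\le(en/k)^k$. Results of~\cite{AMPR20,DDV22} are numbered as in the arXiv versions.

\section{Probabilistic Construction of Runlength-Constrained Schemes}\label{sec:construction}

We first recall the procedure of~\cite{AMPR20}, omitting its argument $k$, which plays no part in the sampling.\footnote{The pseudocode in~\cite{AMPR20} deletes only the $2d$ neighbors of $i$, while the analysis there also deletes $i$. We follow the analysis. Our upper bounds on failure probabilities hold under either reading, with the same proofs.}

\vspace{4pt}\hrule\vspace{3pt}
\noindent$\Rand(t,n,d,\alpha)$, where $t\ge(2d+1)\alpha$
\vspace{3pt}\hrule\vspace{3pt}
\noindent Start from the all-$0$ $t\times n$ matrix. Independently for each column $j$, set $I\gets(1,\dots,t)$ and repeat $\alpha$ times:
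\begin{enumerate}
\item Draw $i$ uniformly from $I$ and set $M_{ij}\gets1$.
\item Delete from $I$ the entry $i$ and the $d$ entries on either side of it, reading $I$ cyclically.
\end{enumerate}
\vspace{3pt}\hrule\vspace{5pt}

The list stays in increasing order, so step 2 deletes every remaining row within distance $d$ of $i$. Hence the output is always $d$-runlength constrained.

\subsection{The Zero-Error Setting}

The following inequality is the one whose derivation takes up nearly all of the proof in~\cite{AMPR20}.

\begin{lem}\label{lem:cover}
For all $\cS\subseteq[n]$ and $j\notin\cS$, the output of $\Rand(t,n,d,\alpha)$ satisfies
\begin{equation*}
\mathbf{P}\{\cS\text{ covers }j\}\le\left(\frac{|\cS|\,\alpha}{t-(2d+1)(\alpha-1)}\right)^{\alpha}.
\end{equation*}
In particular, if $t\ge(2d+1+q)\alpha$ for a real $q>0$, this probability is at most $(|\cS|/q)^\alpha$.
\end{lem}
\begin{proof}
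Fix the columns in $\cS$, which are independent of column $j$. Then $\cC_\cS$ is a fixed set of at most $|\cS|\alpha$ rows. Whatever the earlier draws for column $j$ were, the next one is uniform on at least $m=t-(2d+1)(\alpha-1)$ rows, so it lands in $\cC_\cS$ with probability at most $|\cS|\alpha/m$. For $\cS$ to cover $j$, all $\alpha$ draws must land there.
\end{proof}

\begin{thm}\label{thm:main}
Let $\alpha$ and $t$ be integers with
\begin{equation*}
\alpha\ge\max\{k\log(n/k),\log n\},\quad t\ge(2d+1+22k)\alpha.
\end{equation*}
Then $\Rand(t,n,d,\alpha)$ returns a $d$-runlength constrained matrix that is $k$-disjunct with probability at least $1-1/n$. For $k\le n/2$, one may take $\alpha=\lceil k\log(n/k)\rceil$ and $t=\Theta(dk\log(n/k)+k^2\log(n/k))$.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:cover} with $q=22k$, and note that $n^2\le4^\alpha$. If $k\le n/2$, then $k\le\alpha$, and so
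\begin{equation}\label{eq:count}
n^2\binom nk\le n^2e^k(n/k)^k\le(8e)^\alpha\le22^\alpha.
\end{equation}
A union bound over $j$ and $\cS$ bounds the failure probability by $n\binom nk22^{-\alpha}\le1/n$.

If $k>n/2$, it suffices that no $j$ is covered by $[n]\setminus\{j\}$, a set of size less than $2k$. This fails with probability at most $n\cdot11^{-\alpha}\le1/n$.

The last claim holds because $(n/k)^k\ge(n/k)2^{k-1}\ge n$ when $k\le n/2$.
\end{proof}

This completes the proof of the main theorem, apart from the choice of $\alpha$ when $k$ is very close to $n$. We settle that case next. For $k>n/2$, the inequalities $x\le\log(1+x)\le x\log e$ on $[0,1]$ give
\begin{equation}\label{eq:edge}
n-k\le k\log(n/k)\le(n-k)\log e.
\end{equation}
Thus Theorem~\ref{thm:main} already allows $\alpha=\lceil k\log(n/k)\rceil$ when $n-k\ge\log n$.

\begin{prop}\label{prop:edge}
Let $k>n/2$ and $\alpha=\lceil k\log(n/k)\rceil$, and let $p$ be the probability that the output of $\Rand(t,n,d,\alpha)$ is not $k$-disjunct.
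\begin{enumerate}
\item If $n-k\ge c\log n$ for some $c>0$, and $t\ge(2d+1+2^{1+2/c}k)\alpha$, then $p\le1/n$.
\item If $n-k=o(\log n)$, $d$ is fixed, and $t=\Theta((d+k)\alpha)$, then $p\ge n^{-o(1)}$.
\end{enumerate}
\end{prop}
\begin{proof}
In the first case, $\alpha\ge c\log n$ by~\eqref{eq:edge}. Lemma~\ref{lem:cover} with $\cS=[n]\setminus\{j\}$ gives $p\le n2^{-2\alpha/c}\le1/n$.

In the second case, $\alpha=o(\log n)$ and $t=\Theta(n\alpha)$. By cyclic symmetry, a given column contains a given row with probability $\alpha/t$. The union $\cU$ of columns $2,\dots,n$ therefore satisfies
\begin{equation*}
\mathbf{E}|\cU|=t\big(1-(1-\alpha/t)^{n-1}\big)=\Omega(t).
\end{equation*}
Given $\cU$ and the earlier draws, each draw for column $1$ lands in $\cU$ with probability at least $(|\cU|-(2d+1)\alpha)_+/t$. Since $(2d+1)\alpha=o(t)$, Jensen's inequality yields
\begin{equation*}
\mathbf{P}\{\cC_1\subseteq\cU\}\ge\left(\frac{(\mathbf{E}|\cU|-(2d+1)\alpha)_+}{t}\right)^{\alpha}\ge2^{-O(\alpha)}.
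\end{equation*}
On this event, at most $\alpha\le k$ other columns cover column $1$. Hence $p\ge2^{-O(\alpha)}=n^{-o(1)}$.
\end{proof}

The exception does not affect existence. The identity matrix is $k$-disjunct and obeys every runlength constraint, and for $k>n/2$ it has $n<2k\le2k^2\log(n/k)$ rows by~\eqref{eq:edge}. So $O((d+k)k\log(n/k))$ tests suffice for all $k<n$.

Note that Lemma~\ref{lem:cover} never asks which rows step 2 deletes. Suppose that each item $j$ has its own graph on $[t]$, of maximum degree at most $\Delta$, in which $\cC_j$ must be an independent set. If step 2 deletes $i$ and its neighbors in that graph, then the output meets this constraint, and the bounds of Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} hold with $\Delta$ in place of $2d$.

\subsection{Average-Case Setting}

Leaving out the union bound over $\cS$ gives the guarantee of~\cite[Theorem~3]{AMPR20}. The weight is printed there as $k\log(n/k)$, which violates $t\ge(2d+1)\alpha$ when $d$ and $k$ both grow. The weight that fits the stated number of tests is $\log(n/k)$.

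\begin{thm}\label{thm:avg}
Let $k=O(n^c)$ for a constant $0<c<1$. Put $\alpha=\lceil\log(n/k)\rceil$, $q=\lceil2^{2/(1-c)}\rceil k$ and
\begin{equation*}
t=(2d+1+q)\alpha=\Theta((d+k)\log(n/k)).
\end{equation*}
For every fixed set of $k$ defectives, $\COMP$ errs on the output of $\Rand(t,n,d,\alpha)$ with probability $O(1/n)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cover} and a union bound over $j$, the error probability is at most
\begin{equation*}
n(k/q)^\alpha\le n(k/n)^{2/(1-c)},
\end{equation*}
which is $O(1/n)$ because $k/n=O(n^{c-1})$.
\end{proof}

\subsection{Saving a Logarithmic Factor}

When $d$ exceeds $k$, raising $q$ to about $d$ changes $t/\alpha$ by only a constant factor and permits a smaller $\alpha$. This trade-off is familiar from sparse group testing~\cite{GGJZ19,IKO17}. The zero-error bound below can also be extracted from~\cite[(8)]{AMPR20} or~\cite[Corollary~II.9]{DDV22} by the same choice of weight. From now on, let
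\begin{equation*}
\lambda=\log(2+d/k)\ge1.
\end{equation*}

\begin{thm}\label{thm:light}
Let $k\le n/2$ and $d\le n$. For suitable $\alpha$, $\Rand$ has failure probability at most $1/n$ with
\begin{equation*}
t=O\left(\frac{(d+k)k\log(n/k)}{\lambda}\right)
\end{equation*}
in the zero-error setting, and with $t=O((d+k)(\log n)/\lambda)$ in the average-case setting.
\end{thm}
\begin{proof}
Let $L=\log\big(n^2\binom nk\big)$ in the first setting and $L=2\log n$ in the second. Take $q=d+2k$, $\alpha=\lceil L/\lambda\rceil$ and $t=(2d+1+q)\alpha$. There are at most $2^L/n$ covering events to avoid, and by Lemma~\ref{lem:cover} each has probability at most $2^{-\lambda\alpha}\le2^{-L}$. Since $\lambda\le\log(n+2)\le L$, we have $t\le6(d+k)L/\lambda$. In the first setting, $L=O(k\log(n/k))$ by~\eqref{eq:count} applied with the weight $\lceil k\log(n/k)\rceil$.
\end{proof}

\section{Lower Bounds for Runlength-Constrained Schemes}\label{sec:lb}

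Section~\ref{sec:construction} does not rely on this section, which makes the optimality claims self-contained. The bounds are essentially Theorems~6 and~7 of~\cite{AMPR20}, without the convention that $d+1$ divides $t$. As there, the constraint is used only through the fact that a column has at most $\lceil t/(d+1)\rceil$ elements. A standard count replaces the entropy estimates.

\begin{lem}\label{lem:ball}
If $R\ge1$ and $t\le Rs$, then $[t]$ has at most $(eR)^s$ subsets of size at most $s$.
\end{lem}
\begin{proof}
We have $\sum_{i\le s}\binom ti\le R^s(1+1/R)^t\le R^se^{t/R}\le(eR)^s$.
\end{proof}

\subsection{Zero-Error Setting}

The argument is the private-set method of~\cite{EFF85}, as adapted in~\cite{AMPR20}.

\begin{thm}\label{thm:lbzero}
Let $R=k(d+1)$. A $d$-runlength constrained $k$-disjunct $t\times n$ matrix has
\begin{equation*}
t\ge\min\left\{n,\frac{R\log n}{2\log(eR)}\right\}.
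\end{equation*}
\end{thm}
\begin{proof}
Split each column into $k$ possibly empty parts of size at most $s=\lceil t/R\rceil$. One of these parts lies in no other column, since otherwise at most $k$ columns would cover this one. Choosing such a part for each column gives $n$ distinct nonempty sets. If $t\le R$, they are singletons, so $t\ge n$. Otherwise $s\le2t/R$, and Lemma~\ref{lem:ball} gives $n\le(eR)^{2t/R}$.
\end{proof}

Suppose that $k\le n/2$ and $k^{1+\epsilon}\le d\le n$ for a fixed $\epsilon>0$. Then $\log(eR)=O(\lambda)$. Theorems~\ref{thm:light} and~\ref{thm:lbzero}, together with the identity matrix, show that the least possible number of rows is $\Theta(\min\{n,dk(\log n)/\lambda\})$. For smaller $d$ we do not close the gap. At $d=0$ it is the classical factor of $\log k$ between random constructions and the lower bound of~\cite{DR82}.

\subsection{Average-Case Setting}

\begin{thm}\label{thm:lbavg}
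Let $k\le n/6$. A $d$-runlength constrained scheme with average error probability at most $1/2$ has
\begin{equation*}
t\ge\min\left\{\frac n6,\frac{(d+k)\log(n/k)}{24\lambda}\right\}.
\end{equation*}
\end{thm}
\begin{proof}
For some realization of the matrix, at least half of all $k$-sets are decoded correctly. That matrix produces $N\ge\frac12(n/k)^k$ different outcomes, each a subset of $[t]$ of size at most $s=k\lceil t/(d+1)\rceil$. In particular,
\begin{equation}\label{eq:outcomes}
t\ge\log N\ge\tfrac k2\log(n/k).
\end{equation}

Suppose first that $t\le d+1$, so that $s=k$. If $t\le n/6$, Lemma~\ref{lem:ball} with $R=n/(6k)$ would give $N\le(e/6)^k(n/k)^k<\frac12(n/k)^k$. Hence $t>n/6$.

If $t>d+1$, then $s\le2kt/(d+1)$, and Lemma~\ref{lem:ball} with $R=2+d/k$ gives
\begin{equation*}
\log N\le s\log(eR)\le\frac{6kt\lambda}{d+1}.
\end{equation*}
By~\eqref{eq:outcomes}, $t\ge(d+1)\log(n/k)/(12\lambda)$. Averaging this with the bound $t\ge\frac k2\log(n/k)$ proves the claim.
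\end{proof}

For $d\le n$ and $k=O(n^c)$ with $c<1$, Theorems~\ref{thm:light} and~\ref{thm:lbavg} and the identity matrix therefore determine the optimal number of tests in the average-case setting to be
\begin{equation*}
\Theta\left(\min\left\{n,\frac{(d+k)\log n}{\log(2+d/k)}\right\}\right).
\end{equation*}

\begin{thebibliography}{13}

\bibitem{Dor43}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.

\bibitem{Tab20}
S.~K. Tabatabaei \emph{et al.}, ``DNA punch cards for storing data on native DNA sequences via enzymatic nicking,'' \emph{Nat. Commun.}, vol.~11, art.~1742, 2020.

\bibitem{AMPR20}
A.~Agarwal, O.~Milenkovic, S.~Pattabiraman, and J.~Ribeiro, ``Group testing with runlength constraints for topological molecular storage,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp.~132--137. arXiv:2001.04577.

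\bibitem{CCJS11}
C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. 49th Allerton Conf.}, 2011.

\bibitem{DDV22}
S.~Della Fiore, M.~Dalai, and U.~Vaccaro, ``Achievable rates and algorithms for group testing with runlength constraints,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022, pp.~576--581. arXiv:2208.14066.

\bibitem{CDL09}
Y.~Cheng, D.-Z. Du, and G.~Lin, ``On the upper bounds of the minimum number of rows of disjunct matrices,'' \emph{Optim. Lett.}, vol.~3, pp.~297--302, 2009.

\bibitem{DDRV25}
M.~Dalai, S.~Della Fiore, A.~A. Rescigno, and U.~Vaccaro, ``An efficient algorithm for group testing with runlength constraints,'' \emph{Discrete Appl. Math.}, vol.~360, pp.~181--187, 2025.

\bibitem{EGH07}
D.~Eppstein, M.~T. Goodrich, and D.~S. Hirschberg, ``Improved combinatorial group testing algorithms for real-world problem sizes,'' \emph{SIAM J. Comput.}, vol.~36, 2007. arXiv:cs/0505048.

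\bibitem{GGJZ19}
V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1708.03429.

\bibitem{IKO17}
H.~A. Inan, P.~Kairouz, and A.~\"Ozg\"ur, ``Sparse combinatorial group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1711.05403.

\bibitem{EFF85}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi, ``Families of finite sets in which no set is covered by the union of $r$ others,'' \emph{Israel J. Math.}, vol.~51, pp.~79--89, 1985.

\bibitem{DR82}
A.~G. D'yachkov and V.~V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, no.~3, pp.~7--13, 1982.

\end{thebibliography}

\end{document}
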